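# On Flow Matching KL Divergence in High Dimension: Smoothness Does Not Beat the Linear Rate

Claude

*Autonomous unpublished manuscript*

We determine the worst-case Kullback-Leibler (KL) error of deterministic flow matching jointly in the loss, the dimension and the smoothness. Suppose the $L_2$ loss is at most $\epsilon^2$, the velocity error has $k\ge2$ derivatives bounded in operator norm, and its divergence has $k-1$. For every regular probability path on $\mathbb R^d$, the largest possible KL error is of order
$$\epsilon\,\min\{1,\epsilon d\}^{1-2/k},$$
with dimension-free constants and no logarithmic factors. Thus extra smoothness helps only when $d<1/\epsilon$. In particular, the linear bound of Su, Hu, Pi and Liu has the best possible dimension-free rate, however many derivatives are assumed. Without a separate bound on the divergence, the worst-case Total Variation (TV) error is of order $\min\{1,\sqrt d\,\epsilon^{1-1/k}\}$. The lower bounds use a Gaussian random field whose peaks are removed at every scale.

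**Keywords:** Flow Matching, KL Divergence, Lower Bounds, Dimension Dependence, Gaussian Random Fields

## 1 Introduction

We prove matching lower and upper bounds on the distributional error that a small flow matching loss permits in high dimension. Flow matching [1] fits a velocity field by least squares and samples by integrating it. Su, Hu, Pi and Liu [2] show that a loss of $\epsilon^2$ gives $\mathrm{KL}(p_1\|q_1)\le A_1\epsilon+A_2\epsilon^2$. Their constants involve only Euclidean and operator norms, so the dimension never appears explicitly. However, the bound scales as the square root of the loss, whereas Girsanov bounds for stochastic samplers scale as the loss itself.

Two results indicate what can be improved. D. Huang, Li and J. Huang [3] show by a one-dimensional example that the rate $\epsilon$ is sharp when the divergence of the velocity is merely Lipschitz. D. Z. Huang, J. Huang and Lin [4] observe that $k$ derivatives improve the TV error to $\epsilon^{1-1/k}$, with a prefactor that grows with $d$. One-dimensional oscillations agree with this exponent. Indeed, $\epsilon\sin(\lambda x)$ has $k$ bounded derivatives only if $\lambda\lesssim\epsilon^{-1/k}$, which limits its KL error to order $\epsilon^{2-2/k}$. It is therefore natural to hope that a few more derivatives turn the bound of [2] into a nearly quadratic dimension-free bound.

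We show that this is impossible, and we find the exact price in dimension. The obstruction is a high-dimensional one: a function can vary slowly along every line and still have its spectrum at frequency $\sqrt d$.

**Contributions.**

- **Worst-Case KL Error.** Theorem 3.1 identifies the worst-case KL error as $\Theta(\epsilon\min\{1,\epsilon d\}^{1-2/k})$. The lower bound holds for every source distribution and every smooth true velocity. When $d\ge1/\epsilon$, a single time-independent gradient field, with dimension-free bounds on all its derivatives, has KL error $\Omega(\epsilon)$ (Corollary 3.1).
- **Worst-Case TV Error.** Theorem 4.1 also gives the sharp dependence on the size of the divergence. It covers fields for which only operator norms of derivatives are controlled, where the rate is $\sqrt d\,\epsilon^{1-1/k}$.

The main new ingredient is the construction in Lemma 3.1. The upper bounds adapt the interpolation method of [4].

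**Organization.** Section 2 fixes the setting. Sections 3 and 4 treat KL and TV, and Section 5 adds analytic fields. Appendix A discusses related work, and Appendix B contains the proofs.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. For a scalar or vector function $f$, the operator norm of its $j$-th spatial derivative is
$$\|\nabla^jf(x)\|=\sup_{|e_1|=\dots=|e_j|=1}|\partial_{e_1}\cdots\partial_{e_j}f(x)|,$$
with $\|\nabla^0f\|=|f|$. A bound with no argument holds at all points and times. We write $T_\#\nu$ for a pushforward and set $\mathrm{TV}(p,q)=\frac12\int|p-q|$.

## 2 Preliminaries

**Flow Model.** A true velocity $u:\mathbb R^d\times[0,1]\to\mathbb R^d$ has flow $\psi_t$, defined by $\partial_t\psi_t(x)=u(\psi_t(x),t)$ and $\psi_0(x)=x$. An estimate $v$ has flow $\varphi_t$. From a common source density $p_0$, they generate the paths $p_t=(\psi_t)_\#p_0$ and $q_t=(\varphi_t)_\#p_0$.

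**Flow Matching Loss.** We write $w=v-u$ for the velocity error and set
$$\epsilon(t)^2=\mathbb E_{x\sim p_t}|w(x,t)|^2,\qquad \mathcal L_{\rm FM}(v)=\int_0^1\epsilon(t)^2\,dt.$$

**The Linear KL Bound.** Theorem 3.1 of [2] assumes bounds on $\nabla\log p_t$, $\nabla^2\log p_t$ and $\operatorname{div}w$. It also assumes bounds on $u$ and $v$, their Jacobians, and the gradients of their divergences. It concludes that $\mathcal L_{\rm FM}(v)\le\epsilon^2$ implies $\mathrm{KL}(p_1\|q_1)\le A_1\epsilon+A_2\epsilon^2$, where $A_1,A_2$ depend only on these bounds.

## 3 Worst-Case KL Error of Flow Matching

In this section, we extend the regularity conditions of [2] to higher order and find the resulting worst case. Throughout, $k\ge2$ is an integer, $0<\epsilon\le1$ and $1\le H\le d$.

**Definition 3.1 (Admissible Velocities).** The class $\mathcal V_k(\epsilon,H)$ consists of all $v=u+w$ with $\mathcal L_{\rm FM}(v)\le\epsilon^2$ and
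$$\|\nabla^jw\|\le1\quad(0\le j\le k),\qquad \|\nabla^j\operatorname{div}w\|\le H\quad(0\le j\le k-1),$$
where these derivatives are continuous in $(x,t)$.

The case $k=2$, $H=1$ corresponds to the regularity level of [2]. When $H=d$, the second condition follows from the first.

**Assumption 3.1 (Smooth True Velocity).** The spatial derivatives of $u$ of orders $0,\dots,k+1$ are continuous in $(x,t)$, and
$$\|\nabla^ju\|\le\Lambda\quad(1\le j\le k+1),\qquad\|\nabla^j\operatorname{div}u\|\le\Lambda H\quad(1\le j\le k).$$

**Assumption 3.2 (Regular True Path).** Each $p_t$ is positive and $C^2$, with $\|\nabla^2\log p_t\|\le U$. In addition, at least one of the following holds:

- (a) $|\nabla\log p_t|\le B$;
- (b) $\epsilon d\le H$.

Only the upper bounds use Assumption 3.2. Case (a) is the path assumption of [2]. For example, both assumptions hold in every dimension, with $B=U=1$, for
$$u=0,\qquad p_t(x)\propto\exp\big(-\sqrt{1+|x|^2}\big).\tag{3.1}$$
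Case (b) admits a Gaussian source, whose score is unbounded.

Two lemmas drive the lower bound. For $F:\mathbb R^m\to\mathbb R$, define the set where $F$ is small but steep:
$$S(F)=\{x:\ |F(x)|\le2/\sqrt m,\ \ |\nabla F(x)|\ge1/10\}.$$

**Lemma 3.1 (Smooth, Small and Steep Potentials).** There are absolute constants $C_0,C_1,\dots$ with the following property. For every $m\ge1$ and every probability measure $\nu$ on $\mathbb R^m$, some $F\in C^\infty(\mathbb R^m)$ satisfies
$$\|\nabla^jF\|\le C_j\ \text{ for all }j\ge0,\qquad \nu(S(F))\ge1/2.$$

*Proof.* See Appendix B.1. ∎

The gradient flow of such a potential needs only time $1/\sqrt m$ to change the distribution of $F$ visibly.

**Lemma 3.2 (Separation by a Gradient Flow).** Let $F\in C^2(\mathbb R^m)$ and $\delta>0$ satisfy $\delta\|\nabla^2F\|\le1$ and $\nu(S(F))\ge1/2$. Then the time-one map $\Phi$ of the field $\delta\nabla F$ satisfies
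$$\mathrm{TV}(\nu,\Phi_\#\nu)\ge10^{-4}\min\{1,\delta\sqrt m\}.$$

*Proof.* Along a trajectory $y_t$, we have $\frac d{dt}|\nabla F(y_t)|^2\ge-2|\nabla F(y_t)|^2$. Hence
$$F(y_1)-F(y_0)=\delta\int_0^1|\nabla F(y_t)|^2dt\ge\delta e^{-2}|\nabla F(y_0)|^2.$$
Let $\zeta$ be $\sqrt mF$ clipped to $[-3,3]$. Then $\zeta\circ\Phi-\zeta$ is nonnegative everywhere, and it is at least $\min\{1,\delta\sqrt m/(100e^2)\}$ on $S(F)$. Its $\nu$-integral is at most $6\,\mathrm{TV}(\nu,\Phi_\#\nu)$. The claim follows because $1200e^2<10^4$. ∎

We can now state the main result.

**Theorem 3.1 (Worst-Case KL Error).** Let $H=1$. Under Assumptions 3.1 and 3.2,
$$c\,\epsilon\min\{1,\epsilon d\}^{1-2/k}\ \le\ \sup_{v\in\mathcal V_k(\epsilon,1)}\mathrm{KL}(p_1\|q_1)\ \le\ C\,\epsilon\min\{1,\epsilon d\}^{1-2/k}.$$
Here $c>0$ depends only on $k,\Lambda$. The constant $C$ depends only on $k,\Lambda,U$, and on $B$ in case (a). The lower bound needs only Assumption 3.1, and it is achieved with $|v-u|\le\epsilon$ everywhere.

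*Proof.* See Appendices B.2 and B.3. ∎

For $d\le1/\epsilon$, the rate is $d^{1-2/k}\epsilon^{2-2/k}$. Every power of $\epsilon$ gained over the linear rate therefore costs exactly the same power of $d$. For $d\ge1/\epsilon$, nothing is gained, and one example works for all $k$.

**Corollary 3.1 (Smoothness Does Not Beat the Linear Rate).** There are absolute constants $c>0$ and $C'_0,C'_1,\dots$ with the following property. For the path (3.1) and every $d\ge1/\epsilon$, some time-independent gradient field $v$ satisfies $|v|\le\epsilon$,
$$\|\nabla^jv\|\le C'_j\epsilon\ \text{ and }\ \|\nabla^j\operatorname{div}v\|\le C'_j\ \text{ for all }j\ge0,\qquad\text{and}\qquad\mathrm{KL}(p_1\|q_1)\ge c\,\epsilon.$$

*Proof.* See Appendix B.2. ∎

This example meets every assumption of [2, Theorem 3.1] with absolute constants. Adding operator-norm bounds on any finite number of further derivatives therefore cannot yield a dimension-free bound of order $o(\epsilon)$.

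## 4 Worst-Case Error in Total Variation Distance

In this section, we let the divergence bound $H$ vary. This matters because the divergence is a trace. A bound on the operator norm of a Jacobian controls it only up to a factor $d$. Define
$$R=H\epsilon\,\min\{1,\epsilon d/H\}^{1-2/k}=\min\big\{H\epsilon,\ H^{2/k}d^{1-2/k}\epsilon^{2-2/k}\big\}.\tag{4.1}$$

**Theorem 4.1 (Worst-Case TV Error).** Let $1\le H\le d$. Under Assumptions 3.1 and 3.2,
$$c\min\{1,R\}\le\sup_{v\in\mathcal V_k(\epsilon,H)}\mathrm{TV}(p_1,q_1)^2\le C\min\{1,R\}.$$
The constants have the same dependence as in Theorem 3.1, and the lower bound needs only Assumption 3.1.

*Proof.* See Appendices B.2 and B.3. ∎

When $H=d$, both divergence conditions and Assumption 3.2(b) are automatic. This gives the following special case, which includes Gaussian sources.

**Corollary 4.1 (No Assumption on the Divergence).** Suppose $u$ satisfies the continuity condition of Assumption 3.1, $\|\nabla^ju\|\le\Lambda$ for $1\le j\le k+1$, and $\|\nabla^2\log p_t\|\le U$. Among errors with loss at most $\epsilon^2$ and $\|\nabla^jw\|\le1$ for $0\le j\le k$,
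$$\sup\mathrm{TV}(p_1,q_1)=\Theta\big(\min\{1,\sqrt d\,\epsilon^{1-1/k}\}\big).$$

Solving $R=\tau^2$ gives the order of $\epsilon$ that is necessary and sufficient to certify a small TV error $\tau$.

| Divergence bound | Target accuracy | Required order of $\epsilon$ |
|---|---|---|
| $H=1$ | $\tau\ge d^{-1/2}$ | $\tau^2$, for every $k$ |
| $H=1$ | $\tau\le d^{-1/2}$ | $\tau^2(\tau\sqrt d)^{-(k-2)/(k-1)}$ |
| $H=d$ | any $\tau$ | $(\tau/\sqrt d)^{k/(k-1)}$ |

**Remark 4.1 (Statistical Rates).** The proof of [2, Theorem 4.1] substitutes the velocity risk $\mathcal R$ for $\epsilon$, although $\mathcal R$ corresponds to $\epsilon^2$. The linear KL bound and Pinsker's inequality give $\mathrm{TV}\lesssim\mathcal R^{1/4}$ rather than $\mathcal R^{1/2}$. By Theorem 4.1, more derivatives cannot raise the exponent $1/4$ with dimension-free constants. This limits what the risk certifies, though a particular estimator may do better.

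## 5 Discussion and Conclusion

Under operator-norm regularity, the worst-case KL error of flow matching changes behavior at $d=1/\epsilon$. Below this dimension, each additional derivative improves the rate. Above it, the linear rate of [2] is optimal at every finite order of smoothness.

The transition persists for analytic fields, up to logarithms. Let $u=0$. Let $\mathcal V_\omega(\epsilon)$ consist of the fields $v$ with $\mathcal L_{\rm FM}(v)\le\epsilon^2$ and jointly continuous spatial derivatives that satisfy the following condition: each $v(\cdot,t)$ extends holomorphically to $\{z\in\mathbb C^d:|\operatorname{Im}z|<1\}$, with $|v|\le1$ and $|\operatorname{div}v|\le1$ there.

**Proposition 5.1 (Analytic Velocities).** Consider the path (3.1), and set $L=\log(e/\epsilon)$. With absolute constants $c,C>0$,
$$c\min\{d\epsilon^2,\ \epsilon/\sqrt L\}\le\sup_{v\in\mathcal V_\omega(\epsilon)}\mathrm{KL}(p_1\|q_1)\le C\min\{d\epsilon^2L^2,\ \epsilon\}.$$

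*Proof.* See Appendix B.4. ∎

We do not determine the logarithmic factors in Proposition 5.1. For paths with unbounded score and $\epsilon d>H$, we claim only the lower bounds in Theorems 3.1 and 4.1.

## Impact Statement

This is a mathematical study of error guarantees. It introduces no model or dataset.

# Appendix

## A Related Work

**Error Bounds for Flow Matching.** Benton, Deligiannidis and Doucet [5] bound the Wasserstein error. The KL bound of [2] builds on an evolution identity of Albergo, Boffi and Vanden-Eijnden [6]. For the probability flow ODE, [4] combines characteristics with Gagliardo-Nirenberg interpolation. It obtains a TV bound of order $d^{1/2+1/(2k)}\epsilon^{1-1/k}$ under entrywise derivative bounds, which define a larger class than operator-norm bounds. Y. Huang et al. [7] bound TV by the $L_1$ norm of $\operatorname{div}w+w\cdot\nabla\log p_t$. Our upper bounds follow these ideas in $L_2(p_t)$ and then compare KL with the Hellinger distance, as in [8].

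**Lower Bounds.** Examples in [9, 10] show that $L_2$ accuracy alone does not control the TV error of an ODE sampler. The closest result to ours is [3, Theorem 5.3]. For $s$-Hölder divergences with $0<s\le1$, it proves that the sharp KL exponent on the loss is $s/(1+s)$, already in dimension one. Thus the sharpness of the exponent for $k=2$, $H=1$ is known. Our contribution is the sharp joint dependence on $\epsilon$, $d$ and $H$ for every $k$, including the saturation at $d=H/\epsilon$.

**Gaussian Fields.** Lemma 3.1 starts from the classical Bargmann-Fock field. Similar local operator-norm estimates are standard for spherical spin glasses [11]. The binary-tree estimate is a renormalization device from dependent percolation; see [12]. Removing defects scale by scale follows the sparsity method of Gács [13].

## B Proofs in the Main Text

### B.1 Proof of Lemma 3.1

In this proof, $C$ denotes absolute constants. We use two facts about continuous centered Gaussian processes on compact sets [14, Theorems 2.1.1 and 2.2.3].

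- *Borell-TIS.* If all variances are at most $\sigma^2$, then $\mathbb P(\sup X>\mathbb E\sup X+t)\le e^{-t^2/(2\sigma^2)}$ for $t>0$.
- *Sudakov-Fernique.* If $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

A normalized Gaussian field has the required properties on a typical unit ball, but it is unbounded on $\mathbb R^m$. We remove its peaks with a cutoff whose derivative bounds do not depend on $m$.

**Step 1: The field.** With independent real standard normals $\xi_\alpha$, set
$$G(z)=e^{-z\cdot z/2}\sum_{\alpha\in\mathbb N_0^m}\xi_\alpha\frac{z^\alpha}{\sqrt{\alpha!}},\qquad z\in\mathbb C^m,\quad z\cdot z=\sum_iz_i^2.$$
This function is almost surely entire. It satisfies $\overline{G(z)}=G(\bar z)$ and
$$\mathbb E[G(z)G(z')]=e^{-(z-z')\cdot(z-z')/2},\qquad\mathbb E|G(z)|^2=e^{2|\operatorname{Im}z|^2}.\tag{B.1}$$
For real $x$, we have $G(x)\sim N(0,1)$ and $\nabla G(x)\sim N(0,I_m)$. Hence $\mathbb P(|G(x)|>2)<0.05$. The chi-squared Chernoff bound gives $\mathbb P(|\nabla G(x)|^2<m/100)\le(e/100)^{m/2}<0.17$. Therefore
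$$\mathbb P\big(x\notin S(G/\sqrt m)\big)\le0.22.\tag{B.2}$$

**Step 2: Local suprema.** For $y\in\mathbb R^m$, define
$$N(y)=\sup_{z\in\mathbb C^m,\,|z-y|\le3}|G(z)|=\sup_{|z-y|\le3,\ \theta\in\mathbb C,\,|\theta|=1}\operatorname{Re}(\theta G(z)).$$
On $|z-y|\le4$, the $L_2$ norm of $G(z)$ is at most $e^{16}$. By Cauchy's formula, $z\mapsto G(z)$ is $e^{16}$-Lipschitz into $L_2$ on $|z-y|\le3$. Thus $\operatorname{Re}(\theta G(z))$ is $C$-Lipschitz into $L_2$ on a subset of $\mathbb R^{2m+2}$ of bounded diameter. Sudakov-Fernique comparison with a linear process gives
$$\mathbb EN(y)\le C\sqrt m.\tag{B.3}$$

Suppose $|z-y|\le3$ and $|z'-y'|\le3$. By (B.1), the covariance of $\operatorname{Re}(\theta G(z))$ and $\operatorname{Re}(\theta'G(z'))$ is at most
$$\exp\big(18-\tfrac12(|y-y'|-6)_+^2\big)\le Ce^{-|y-y'|}.\tag{B.4}$$
Finally, apply Cauchy's formula to $G(x+\sum_{i\le j}z_ie_i)$ on the polydisc $|z_i|\le1/j$. With the convention $0^0=1$, this gives
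$$\|\nabla^jG(x)\|\le j^jN(y)\qquad\text{whenever }|x-y|\le1.\tag{B.5}$$

**Step 3: Bad points are rare at every scale.** For $\ell\ge0$, let $r_\ell=40^\ell$. Fix a maximal set $\mathcal N_\ell\subset\mathbb R^m$ whose points are at mutual distance at least $r_\ell$. Every point of $\mathbb R^m$ is at distance less than $r_\ell$ from $\mathcal N_\ell$. By comparing volumes, a ball of radius $Ar_\ell$ contains at most $(2A+1)^m$ points of $\mathcal N_\ell$.

For a constant $T$ chosen below, define bad points recursively.

- A point $y\in\mathcal N_0$ is *bad at level $0$* if $N(y)>T\sqrt m$.
- A point $y\in\mathcal N_{\ell+1}$ is *bad at level $\ell+1$* if two bad points of level $\ell$ lie within $2r_{\ell+1}$ of $y$ and are at least $8r_\ell$ apart.

We claim that, for a large absolute constant $T$, every $y\in\mathcal N_\ell$ satisfies
$$\mathbb P(y\text{ is bad at level }\ell)\le10^{-4m2^\ell}.\tag{B.6}$$

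If $y$ is bad, unfolding the definition produces a binary tree rooted at $y$ whose $n=2^\ell$ leaves are bad at level $0$. Given its parent, each node has at most $161^m$ possible positions. So at most $161^{2mn}$ trees obey the distance constraints.

Fix such a tree, with leaves $y_1,\dots,y_n$. The leaves below a node of level $i$ lie within $2(r_1+\dots+r_i)\le3r_i$ of that node. Two leaves whose lowest common ancestor has level $i+1$ are therefore at least $8r_i-6r_i=2r_i$ apart. Each leaf has $2^i$ such partners, so
$$\sum_{a,b}e^{-|y_a-y_b|}\le n\Big(1+\sum_{i\ge0}2^ie^{-2r_i}\Big)\le2n.$$
The sum $\sum_aN(y_a)$ is the supremum of the Gaussian process $\sum_a\operatorname{Re}(\theta_aG(z_a))$. Its mean is at most $Cn\sqrt m$ by (B.3). The variances of the process are at most $Cn$ by (B.4). For $T>C$, Borell-TIS gives
$$\mathbb P(\text{all leaves are bad})\le\mathbb P\Big(\sum_aN(y_a)>Tn\sqrt m\Big)\le\exp\Big(-\frac{(T-C)^2mn}{2C}\Big).$$
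A union bound over the trees proves (B.6).

For any fixed $x\in\mathbb R^m$, it follows that
$$\sum_{\ell\ge0}\mathbb P(\text{some bad point of level $\ell$ lies within $21r_\ell$ of }x)\le\sum_{\ell\ge0}43^m10^{-4m2^\ell}<0.01.\tag{B.7}$$
By Borel-Cantelli, almost surely only finitely many levels $\ell$ have a bad point within $21r_\ell$ of the origin. We work on this event from now on.

**Step 4: The cutoff.** Let $Z_\ell$ be a maximal subset of the bad points of level $\ell$ with mutual distances at least $40r_\ell$. We select it greedily along a fixed enumeration, so that it is measurable.

Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,10^2]$ and $1$ on $[19^2,\infty)$. Define
$$\chi_\ell(x)=\prod_{z\in Z_\ell}\vartheta\big(|x-z|^2/r_\ell^2\big),\qquad\chi=\prod_{\ell\ge0}\chi_\ell,\qquad F=\frac{\chi G}{\sqrt m}.$$
For all large $\ell$, we have $\chi_\ell=1$ on $\{|x|\le r_\ell\}$. Hence the product is locally finite and $F$ is smooth.

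Near any point, at most one factor of $\chi_\ell$ differs from $1$. The derivatives of $\vartheta(|x|^2)$ have operator norms bounded independently of $m$. So for each $j$, there is an absolute constant $D_j$ with $\|\nabla^i\chi_\ell\|\le(D_j/r_\ell)^i$ for $0\le i\le j$. The product rule assigns each of $j$ derivatives to one level, and therefore
$$\|\nabla^j\chi\|\le\Big(\sum_{\ell\ge0}D_j/r_\ell\Big)^j\le(2D_j)^j.\tag{B.8}$$

**Step 5: The cutoff removes every peak.** Fix $x$, and choose $y_0\in\mathcal N_0$ with $|x-y_0|<1$. If $y_0$ is not bad, then (B.5), (B.8) and the product rule give $\|\nabla^jF(x)\|\le C_j$ for absolute constants $C_j$.

Suppose instead that $y_0$ is bad. Let $\ell$ be the largest level that has a bad point $y$ with $|x-y|<2r_\ell$. Level $0$ qualifies, and only finitely many levels do by Step 3. By maximality of $Z_\ell$, some $z\in Z_\ell$ satisfies $|y-z|<40r_\ell=r_{\ell+1}$.

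We claim that $|y-z|<8r_\ell$. Otherwise, choose $y^+\in\mathcal N_{\ell+1}$ with $|y-y^+|<r_{\ell+1}$. Both $y$ and $z$ lie within $2r_{\ell+1}$ of $y^+$, so $y^+$ is bad at level $\ell+1$. Also $|x-y^+|<2r_{\ell+1}$, which contradicts the choice of $\ell$.

Hence $|x-z|<10r_\ell$, and $F$ vanishes near $x$. So $\|\nabla^jF\|\le C_j$ on all of $\mathbb R^m$.

**Step 6: Choice of a realization.** For each fixed $x$, (B.7) shows that $\chi=1$ near $x$ with probability at least $0.99$. Together with (B.2), this gives $\mathbb P(x\in S(F))\ge0.77$. By Fubini's theorem, $\mathbb E\,\nu(S(F))\ge0.77$. Some realization therefore has all the stated properties. ∎

### B.2 Proof of the Lower Bounds in Theorems 3.1 and 4.1, and of Corollary 3.1

In this proof, $C$ depends only on $k$ and $\Lambda$.

**Step 1: A perturbation of the source.** Set
$$m=\min\{d,\lfloor H/\epsilon\rfloor\},\qquad\rho=\big(H/(\epsilon m)\big)^{1/k}.$$
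Since $1\le H\le d$ and $\epsilon\le1$, we have
$$\rho\ge1,\qquad\epsilon\rho^k=H/m\le2,\qquad\epsilon m/H\ge\tfrac12\min\{1,\epsilon d/H\}.$$
Let $P:\mathbb R^d\to\mathbb R^m$ select the first $m$ coordinates. Let $\nu$ be the law of $\rho Px$ for $x\sim p_0$, and take $F$ from Lemma 3.1. For a small $\kappa\in(0,1]$, define
$$W(x)=\kappa\epsilon\,P^\top(\nabla F)(\rho Px),\qquad\text{so that}\qquad\operatorname{div}W(x)=\kappa\epsilon\rho\,(\Delta F)(\rho Px).$$
Since $\|\nabla^j\Delta F\|\le mC_{j+2}$,
$$\begin{aligned}\|\nabla^jW\|&\le C_{j+1}\kappa\epsilon\rho^j\le C\kappa&&(0\le j\le k),\\ \|\nabla^j\operatorname{div}W\|&\le C_{j+2}\kappa\epsilon m\rho^{j+1}\le C\kappa H&&(0\le j\le k-1).\end{aligned}\tag{B.9}$$

Let $\Phi_t$ be the flow of $W$. Along it, $y=\rho Px$ solves $\dot y=\delta\nabla F(y)$ with $\delta=\kappa\epsilon\rho\le2\kappa$. Moreover,
$$\delta^2m=\kappa^2H\epsilon\,(\epsilon m/H)^{1-2/k}\ge\kappa^2R/2.$$
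For $\kappa\le1/(2C_2)$, Lemma 3.2 applies. Since TV does not increase under the map $x\mapsto\rho Px$,
$$\mathrm{TV}\big(p_0,(\Phi_1)_\#p_0\big)^2\ge10^{-8}\min\{1,\kappa^2R/2\}.\tag{B.10}$$

**Step 2: Transport along the true flow.** Define
$$w(\cdot,t)=\big((\nabla\psi_t)W\big)\circ\psi_t^{-1},\qquad v=u+w.$$
By the chain rule, the flow of $v$ is $\psi_t\circ\Phi_t$. Since $\psi_1$ is a diffeomorphism,
$$\mathrm{TV}(p_1,q_1)=\mathrm{TV}\big(p_0,(\Phi_1)_\#p_0\big).$$

**Step 3: Admissibility.** Differentiate the flow ODE $j$ times in space. The resulting equation is linear in $\nabla^j\psi_t$, with coefficient $\nabla u$. Its remaining terms are derivatives of $u$ applied to lower derivatives of $\psi_t$, and their number depends only on $j$. Operator norms are submultiplicative under these compositions. Induction and Grönwall's inequality therefore give $\|\nabla^j\psi_t\|\le C$ for $1\le j\le k+1$. The time-reversed ODE gives the same bounds for $\psi_t^{-1}$.

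Liouville's formula and Assumption 3.1 now give
$$J_t:=\log\det\nabla\psi_t=\int_0^t(\operatorname{div}u)(\psi_s,s)\,ds,\qquad\|\nabla^jJ_t\|\le CH\quad(1\le j\le k).$$
The change-of-variables formula for the divergence reads
$$\operatorname{div}w(\cdot,t)=\big(\operatorname{div}W+W\cdot\nabla J_t\big)\circ\psi_t^{-1}.$$
Combining these facts with (B.9), we get
$$|w|\le C\kappa\epsilon,\qquad\|\nabla^jw\|\le C\kappa\quad(j\le k),\qquad\|\nabla^j\operatorname{div}w\|\le C\kappa H\quad(j\le k-1).$$
For small $\kappa=\kappa(k,\Lambda)$, we conclude that $|w|\le\epsilon$ and $v\in\mathcal V_k(\epsilon,H)$.

The lower bound of Theorem 4.1 follows from (B.10). When $H=1$, we have $R\le1$, so Pinsker's inequality $\mathrm{KL}\ge2\mathrm{TV}^2$ gives the lower bound of Theorem 3.1.

**Step 4: The corollary.** Take $u=0$, $H=1$ and $d\ge1/\epsilon$, and run Step 1 with $k=2$. Then $v=W$ is a time-independent gradient field, $\epsilon m\le1$ and $\rho\le\sqrt2$. The first inequality in each line of (B.9) holds for every $j\ge0$, which gives the stated derivative bounds. Since $R=\epsilon$, (B.10) and Pinsker's inequality give the KL bound. ∎

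### B.3 Proof of the Upper Bounds in Theorems 3.1 and 4.1

In this proof, $C$ depends only on $k,\Lambda,U$, and on $B$ in case (a). Fix $v\in\mathcal V_k(\epsilon,H)$. Write $s_t=\nabla\log p_t$, and set $\mathcal D_tV=\operatorname{div}V+V\cdot s_t$ for a vector field $V$. Note from (4.1) that $R\ge\epsilon^{2-2/k}$.

**Step 1: Score moments.** For every integer $n\ge1$, we claim that
$$\mathbb E_{p_t}|s_t|^{2n}\le U(d+2n-2)\,\mathbb E_{p_t}|s_t|^{2n-2}.\tag{B.11}$$
By induction, assume that the right side is finite. For a smooth compactly supported $0\le\eta\le1$, integration by parts and Cauchy-Schwarz give
$$\begin{aligned}\mathbb E[\eta^2|s_t|^{2n}]&=-\mathbb E\operatorname{div}(\eta^2|s_t|^{2n-2}s_t)\\&\le U(d+2n-2)\mathbb E|s_t|^{2n-2}+2\sup|\nabla\eta|\,\big(\mathbb E[\eta^2|s_t|^{2n}]\;\mathbb E|s_t|^{2n-2}\big)^{1/2}.\end{aligned}$$
Letting $\eta\uparrow1$ with $\sup|\nabla\eta|\to0$ proves (B.11).

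Now let $X\sim p_t$, where $t$ is fixed or uniformly random. Let $Z$ be any random variable on the same space with $0\le Z\le1$ and $\mathbb EZ^2\le\epsilon^2$. Then
$$\mathbb E[|s_t(X)|^2Z^2]\le CR.\tag{B.12}$$
In case (a), the left side is at most $B^2\epsilon^2$. In case (b), take $n=2+\lceil\log(1/\epsilon)\rceil$. Hölder's inequality and (B.11) bound the left side by
$$U(d+2n)\epsilon^{2-2/n}\le e^2U(d+2n)\epsilon^2.$$
Here $d\epsilon^2=H\epsilon\cdot(\epsilon d/H)\le R$ by (b), and $n\epsilon^2\le C\epsilon^{2-2/k}\le CR$.

In particular, $b(t):=\|w\cdot s_t\|_{L_2(p_t)}$ satisfies $\int_0^1b(t)\,dt\le C\sqrt R$.

**Step 2: The Hellinger distance.** Let $h=\|\sqrt{p_1}-\sqrt{q_1}\|_{L_2}$ and $\pi_t(x)=p_t(\varphi_t(x))\det\nabla\varphi_t(x)$. The diffeomorphism $\varphi_1$ sends $\pi_1$ to $p_1$ and $\pi_0$ to $q_1$. The continuity equation for $p_t$ and Liouville's formula give $\partial_t\log\pi_t=(\mathcal D_tw)\circ\varphi_t$. By Minkowski's inequality,
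$$h=\|\sqrt{\pi_1}-\sqrt{\pi_0}\|_{L_2}\le\frac12\int_0^1\|\mathcal D_tw\|_{L_2(p_t)}\,dt.\tag{B.13}$$

**Step 3: Interpolation.** Fix $t$, and take expectations under $p_t$. For smooth compactly supported $V$, integration by parts gives
$$\mathbb E[f\,\mathcal D_tV]=-\mathbb E[V\cdot\nabla f]$$
and
$$\mathbb E(\mathcal D_tV)^2=\mathbb E\operatorname{tr}\big((\nabla V)^2\big)-\mathbb E[V^\top(\nabla s_t)V]\le\mathbb E\|\nabla V\|_{\rm F}^2+U\,\mathbb E|V|^2.$$
Since $s_t\in L_2(p_t)$, truncation and mollification extend both statements to bounded $C^1$ functions $f$ and fields $V$ with bounded first derivatives.

Set $g=\operatorname{div}w$ and $a_j=(\mathbb E\|\nabla^jg\|_{\rm F}^2)^{1/2}$. Taking $f=g$ and $V=w$ gives
$$a_0^2\le\epsilon(t)a_1+b(t)a_0.$$
For $1\le j\le k-2$, take $f=\partial_{i_1}\cdots\partial_{i_{j-1}}g$ and $V=\nabla f$. Summing over the indices and applying Cauchy-Schwarz gives
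$$a_j^2\le a_{j-1}\big(a_{j+1}+\sqrt U\,a_j\big).$$

Let $2\le n\le k$. We may assume $\epsilon(t)>0$, since otherwise $w(\cdot,t)=0$. Set
$$r=\frac{a_0-b(t)}{\epsilon(t)}-(n-2)\sqrt U.$$
Suppose $r>0$. The two inequalities above yield, successively,
$$\frac{a_0}{\epsilon(t)}\ge r,\qquad\frac{a_1}{a_0}\ge r+(n-2)\sqrt U,\qquad\frac{a_{j+1}}{a_j}\ge\frac{a_j}{a_{j-1}}-\sqrt U\quad(1\le j\le n-2).$$
All $n$ ratios are at least $r$, so $a_{n-1}\ge\epsilon(t)r^n$. For either sign of $r$, we obtain
$$a_0\le\epsilon(t)^{1-1/n}a_{n-1}^{1/n}+b(t)+n\sqrt U\,\epsilon(t).$$

Let $H_n=\sup_{x,t}\|\nabla^{n-1}\operatorname{div}w\|$. The quantity $\|\nabla^{n-1}g\|_{\rm F}^2$ is a sum of $d^{n-2}$ squared gradient norms, each at most $H_n^2$. Thus $a_{n-1}\le d^{(n-2)/2}H_n$. Also, $\|\mathcal D_tw\|_{L_2(p_t)}\le a_0+b(t)$. Substituting into (B.13) and applying Jensen's inequality in time gives
$$h\le\big(\epsilon^{n-1}d^{(n-2)/2}H_n\big)^{1/n}+\int_0^1b(t)\,dt+n\sqrt U\,\epsilon.\tag{B.14}$$
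Since $H_n\le H$, the choices $n=2$ and $n=k$ produce the two terms in (4.1). Hence $h^2\le CR$. As $\mathrm{TV}\le\min\{1,h\}$, Theorem 4.1 follows.

**Step 4: From Hellinger to KL.** Now let $H=1$. Take $X_0\sim p_0$ and $X_t=\psi_t(X_0)$. Let $Y_t$ be the trajectory of $v$ with $Y_1=X_1$. Since $v$ is $(\Lambda+1)$-Lipschitz, Grönwall's inequality gives
$$|X_t-Y_t|\le e^{\Lambda+1}Z,\qquad Z:=\int_0^1|w(X_t,t)|\,dt.$$
Here $Z\le1$ and $\mathbb EZ^2\le\epsilon^2$. Set $\lambda=\log(p_1(X_1)/q_1(X_1))$. Then
$$\begin{aligned}\lambda&=\log\frac{p_0(X_0)}{p_0(Y_0)}+\int_0^1\big[\operatorname{div}v(Y_t,t)-\operatorname{div}u(X_t,t)\big]dt&&\text{(Liouville's formula)}\\&\le C+C|s_0(X_0)|Z.&&\text{(Taylor's theorem)}\end{aligned}$$
The last line uses $\|\nabla^2\log p_0\|\le U$, $|\operatorname{div}w|\le1$ and $\|\nabla\operatorname{div}u\|\le\Lambda$.

For every real $\lambda$,
$$\lambda+e^{-\lambda}-1\le C(1+\lambda_+)(1-e^{-\lambda/2})^2,$$
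because the ratio of the two sides has finite limits at $0$ and $\pm\infty$. Moreover, $\mathbb Ee^{-\lambda}=1$ and $\mathbb E(1-e^{-\lambda/2})^2=h^2$. Since $|1-e^{-\lambda/2}|\le1$ when $\lambda>0$, we get
$$\begin{aligned}\mathrm{KL}(p_1\|q_1)&\le Ch^2+C\,\mathbb E\big[|s_0(X_0)|Z\,|1-e^{-\lambda/2}|\big]\\&\le Ch^2+C\,\mathbb E[|s_0(X_0)|^2Z^2].\end{aligned}\tag{B.15}$$
By Step 3 and (B.12), the right side is at most $CR$. This proves Theorem 3.1. ∎

### B.4 Proof of Proposition 5.1

**Upper bound.** Let $v\in\mathcal V_\omega(\epsilon)$. Cauchy's formula shows that all derivatives of $v$ are bounded on $\mathbb R^d$, with $\|\nabla v\|\le1$ and $H_n\le n^n$. So (B.14) holds for every $n\ge2$, and (B.15) holds as well. For the path (3.1), we have $B=U=1$. Hence $\int b\le\epsilon$ and $\mathrm{KL}\le C(h^2+\epsilon^2)$. In (B.14), the choice $n=2$ gives $h\le C\sqrt\epsilon$. The choice $n=2+\lceil\log(1/\epsilon)\rceil$ gives $h\le C\sqrt d\,\epsilon L$.

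**Lower bound.** We replace the cutoff by periodicity. Since $\epsilon\sqrt L\le1$, the integer
$$m=\min\{d,\lceil1/(\epsilon\sqrt L)\rceil\}$$
satisfies $m\epsilon\sqrt L\le2$ and $\log(2m)\le2L$. With independent standard normals $\xi_I$, define
$$G(z)=\sum_{I\subset\{1,\dots,m\}}\xi_I\prod_{i\in I}\sin z_i\prod_{i\notin I}\cos z_i,\qquad F=G/\sqrt m.$$
On real points, the covariance of $G$ is $\prod_i\cos(x_i-x_i')$. Thus $G(x)\sim N(0,1)$ and $\nabla G(x)\sim N(0,I_m)$, so (B.2) holds. Also,
$$\mathbb E|G(z)|^2=\prod_i\cosh(2\operatorname{Im}z_i)\le e^{2|\operatorname{Im}z|^2},$$
so the proof of (B.3) applies.

Let $P$ select the first $m$ coordinates, and let $\nu=P_\#p_0$. We require three properties of $F$.

1. $|F|\le C\sqrt L$ on $|\operatorname{Im}z|\le2$. The period cube $[0,2\pi]^m$ is covered by $(5\sqrt m)^m$ unit balls. By (B.3), Borell-TIS and a union bound over their centers, this fails with probability at most $0.1$ for large absolute $C$.
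2. $\nu(S(F))\ge1/2$. By (B.2) and Markov's inequality, this fails with probability at most $0.44$.
3. $\int|\nabla F|^2d\nu\le4$. By Markov's inequality, this fails with probability at most $0.25$.

Fix a realization with all three properties, and set $v(x)=\kappa\epsilon P^\top(\nabla F)(Px)$. Its loss is at most $4\kappa^2\epsilon^2$. On $|\operatorname{Im}z|<1$, Cauchy's formula gives
$$|v|\le C\kappa\epsilon\sqrt L\le C\kappa,\qquad|\operatorname{div}v|\le C\kappa\epsilon m\sqrt L\le2C\kappa.$$
Likewise, $\kappa\epsilon\|\nabla^2F\|\le C\kappa$ on $\mathbb R^m$. For a small absolute $\kappa$, we have $v\in\mathcal V_\omega(\epsilon)$, and Lemma 3.2 applies with $\delta=\kappa\epsilon$. Projecting by $P$ and applying Pinsker's inequality gives
$$\mathrm{KL}(p_1\|q_1)\ge c\min\{1,m\epsilon^2\}\ge c\min\{d\epsilon^2,\ \epsilon/\sqrt L\}.\qquad∎$$
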